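# A Short Proof of Gaussian Concentration for Compositions of Differentially Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Shenfeld recently showed that when each step of a composition has a small privacy loss with high probability, the total privacy loss is nearly Gaussian. Its tails match those of a Gaussian up to an additive error $\beta$ and a shift of order $\ln(1/\beta)$, however many steps are composed. Their proof quotes a coupling theorem of Sakhanenko, which carries essentially all of the difficulty. Known derivations of such couplings use exponential tilting with a Berry–Esseen bound, or transport estimates along a Gaussian interpolation.

We prove the theorem in full, coupling included, in under two pages and with one-variable calculus as the only tool. The main observation is that translating the solution of Stein's equation makes the usual error term pointwise nonpositive, so it never has to be estimated. The argument uses no characteristic functions, change of measure or concentration inequality for sums, and it treats all quantiles and all variances together. It also lowers the constant in the theorem from $3692$ to $57$.

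## 1 Introduction

Private learning algorithms such as DP-SGD access their data many times, and their guarantees come from composing the guarantees of the steps. If a pair of distributions $(P,Q)$ dominates each of $t$ steps, then $(P^t,Q^t)$ dominates the whole algorithm [DRS22, ZDW22]. The privacy loss of this pair is a sum of independent random variables, so one expects it to be nearly Gaussian. The Berry–Esseen theorem confirms this, but its additive error is usually far larger than the values of $\delta$ that matter for $(\varepsilon,\delta)$-differential privacy.

Feldman and Shenfeld [FS26] overcome this obstacle by also allowing a shift of the loss. Suppose that, after rare outcomes are truncated, the loss of each step is within $\Delta$ of its mean. Their main theorem [FS26, Theorem 3.3] bounds the tails of the total loss on both sides by Gaussian tails, with additive error $\beta$ and shift $O(\Delta\ln(2/\beta))$. They deduce it from a Gaussian coupling for bounded summands due to Sakhanenko [Sak96], which they use as a black box.

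Advanced composition [DRV10] can be proved from first principles in one lecture. It is natural to ask whether the same is true of this much more precise theorem.

### 1.1 Our contributions

We give such a proof. Let $S$ be a sum of independent mean-zero random variables that are bounded by $\Delta$ in absolute value, and let $V$ be its variance. We show that

$$
\mathbb P\left(S\le\sqrt V\,x+9\Delta(x^2+3)\right)\ge\Phi(x)\qquad\text{for every }x\in\mathbb R, \tag{1}
$$

where $\Phi$ is the standard normal distribution function (Theorem 3.3). Applying (1) to $S$ and to $-S$ locates every quantile of $S$. This gives the coupling (Corollary 3.4), and a union bound then gives the theorem of [FS26] under its original hypotheses (Theorem 3.5). Up to the constants, inequalities like (1) are classical. Our contribution is the proof, which has two steps.

**Translating Stein's equation.** Let $W$ be such a sum with variance $1$ and summands bounded by $b$. Let $f$ be the standard solution of Stein's equation for the threshold $x$, and let $h(w)=wf(w)$. A known leave-one-out computation [CFS13] gives

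$$
\Phi(x)-\mathbb P(W\le x+2b)\le\mathbb E\left[h(W+2b)-h(W)\right].
$$

Estimating the right-hand side for large $x$ requires precise information about the tails of $W$, which is what we set out to find. We instead run the computation at $U=W-a$, for a constant $a$, and obtain

$$
\Phi(x)-\mathbb P(U\le x+2b)\le\mathbb E\left[h(U+2b)-h(U)-af(U)\right].
$$

The new term is useful because $h'\le(x^2+2)f$ on the whole line and $f$ varies slowly. When $b\sqrt{x^2+2}\le1$, a translation $a$ of order $b(x^2+2)$ makes the expression in brackets nonpositive for *every* value of $U$.

**Padding the variance.** To ensure the condition on $b$, we append about $x^2+2$ independent summands $\pm\Delta$ to $S$. This makes the variance large enough. It moves $S$ by only $O(\Delta(x^2+2))$ in the worst case, which (1) can afford. Small variances and extreme quantiles therefore need no separate treatment.

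### 1.2 Related work

Central limit theorems for privacy losses appear in [SMM19, DRS22]. The notion of Gaussian concentration, the theorem that we reprove, its reduction to bounded summands by truncation and its consequence for privacy profiles are from [FS26].

Quantile inequalities with an error quadratic in $x$ originate in the work of Komlós, Major and Tusnády [KMT75]. The binomial case is Tusnády's lemma [CP04], and [MZ12] is a survey. Sakhanenko [Sak96] and Zaitsev [Zai25] give couplings with exponential tails for summands that need not be identically distributed. Their results also cover unbounded summands, which ours do not.

Stein's method [Ste72] has been used to construct Gaussian couplings through Stein kernels [Cha12, BG16] and through transport estimates [Bon20, FK23, LA26]. The work closest to ours is that of Chen, Fang and Shao [CFS13]. Our leave-one-out step is the step leading to their inequality (6.8), specialized to independent sums, and it is a form of the zero-bias identity of Goldstein and Reinert [GR97]. The formula for $f$ and the monotonicity of $h$ are standard [CGS11], as is the log-convexity of the Mills ratio (used, for example, in [CP04]). Adding independent noise is also a familiar device, which [Cha12, BG16] use to create a Stein kernel. To our knowledge, removing the error term by a translation is new. Appendix A compares the proofs in more detail.

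## 2 Preliminaries

We write $\varphi$ for the standard normal density and $Z$ for a standard normal random variable. We use the textbook bound $\mathbb P(Z^2>2u)\le e^{-u}$ for $u\ge0$. The distribution $\mathcal N(\mu,0)$ is the point mass at $\mu$. The privacy notation follows [FS26].

### 2.1 Privacy losses

Throughout, $P$ and $Q$ are mutually absolutely continuous distributions and $\ell(\omega)=\ln\frac{dP}{dQ}(\omega)$. The *privacy loss* $L_{P,Q}$ is the random variable $\ell(\omega)$ with $\omega\sim P$. Since densities multiply, $L_{P^t,Q^t}$ is a sum of $t$ independent copies of $L_{P,Q}$. Given a measurable set $E$, the *truncated privacy loss* is $\ell(\omega)\mathbf 1\{\omega\in E\}$ with $\omega\sim P$. Its mean is denoted by $\mu'_{P,Q}$ and its variance by $V'_{P,Q}$.

For a real random variable $X$ and $\varepsilon\in\mathbb R$, let

$$
H_{e^\varepsilon}(X)=\mathbb E\left[\max\{1-e^{\varepsilon-X},0\}\right]=\int_0^\infty e^{-s}\,\mathbb P(X>\varepsilon+s)\,ds. \tag{2}
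$$

The *privacy profile* of $(P,Q)$ is $\varepsilon\mapsto H_{e^\varepsilon}(L_{P,Q})$. The profile of $\sqrt V$-Gaussian differential privacy is $g_V(\varepsilon)=H_{e^\varepsilon}(V/2+\sqrt V Z)$.

### 2.2 Concentration

**Definition 2.1** (Gaussian concentration [FS26])**.** Let $\alpha,\beta\ge0$ and $G\sim\mathcal N(\mu,V)$. We call $X$ *$(\alpha,\beta)$-approximately $(\mu,V)$-Gaussian-concentrated* if, for all $y\in[-\infty,\infty]$,

$$
\mathbb P(X>y)\le\mathbb P(G>y-\alpha)+\beta\qquad\text{and}\qquad\mathbb P(G>y)\le\mathbb P(X>y-\alpha)+\beta.
$$

## 3 Gaussian approximation of compositions

We first bound the quantiles of a normalized sum, then derive (1), and finally apply it to privacy losses. All proofs are in Appendix B.

### 3.1 Warm-up: sums of unit variance

The first lemma is purely analytic. Its first two items are the familiar properties of the solution of Stein's equation. The third is the pointwise inequality that cancels the error term.

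**Lemma 3.1** (The Stein solution)**.** *Let $x\in\mathbb R$ and $K\ge\sqrt{x^2+2}$. There is a continuous function $f\colon\mathbb R\to(0,\infty)$, smooth on $(-\infty,x]$ and on $[x,\infty)$, such that the following hold with $h(w)=wf(w)$.*

1. *$f'(w)=h(w)+\mathbf 1\{w\le x\}-\Phi(x)$ for all $w\ne x$.*
2. *$h$ is nondecreasing.*
3. *$h(w+d)\le h(w)+K(e^{Kd}-1)f(w)$ for all $w\in\mathbb R$ and $d\ge0$.*

Computing $\mathbb E[Wf(W-a)]$ one summand at a time now bounds the quantiles of a sum $W$, with no additive error in the probability.

**Lemma 3.2** (Quantiles of normalized sums)**.** *Let $Y_1,\dots,Y_n$ be independent and mean-zero with $|Y_i|\le b$ almost surely, and suppose that $W=\sum_iY_i$ has variance $1$. Then for all $x\in\mathbb R$ and $K\ge\sqrt{x^2+2}$,*

$$
\mathbb P\left(W\le x+2b+K(e^{2Kb}-1)\right)\ge\Phi(x).
$$

### 3.2 Gaussian concentration

The shift in Lemma 3.2 is $O(bK^2)$ when $Kb\le1$. Padding the sum with random signs reduces the general case to this one.

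**Theorem 3.3** (Quantiles of bounded sums)**.** *Let $\Delta>0$, let $X_1,\dots,X_t$ be independent and mean-zero with $|X_i|\le\Delta$ almost surely, and let $S=\sum_iX_i$ have variance $V\ge0$. Then (1) holds.*

Matching the quantiles of $S$ with those of $Z$ turns this bound into a coupling.

**Corollary 3.4** (Gaussian coupling)**.** *In the setting of Theorem 3.3, $S$ and $Z$ can be coupled so that, almost surely,*

$$
|S-\sqrt V Z|\le9\Delta(Z^2+3).
$$

*Under this coupling, $\mathbb P\big(|S-\sqrt V Z|>57\Delta\ln(2/\beta)\big)\le\beta/2$ for all $0<\beta\le1$.*

Taking $S$ to be the centered sum of the truncated privacy losses gives [FS26, Theorem 3.3] with $C=57$. The proof in [FS26] yields $C=2\cdot1846=3692$.

**Theorem 3.5** (Gaussian concentration for compositions)**.** *Let $t\in\mathbb N$, $\Delta>0$ and $0<\beta\le1$. Let $E$ be a set with $P(E^c)\le\beta/(2t)$ such that*

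$$
\left|\ell(\omega)\mathbf 1\{\omega\in E\}-\mu'_{P,Q}\right|\le\Delta\qquad\text{for $P$-almost every }\omega.
$$

*Then $L_{P^t,Q^t}$ is $\big(57\Delta\ln(2/\beta),\,\beta\big)$-approximately $(t\mu'_{P,Q},\,tV'_{P,Q})$-Gaussian-concentrated.*

The same proof applies to different pairs $(P_i,Q_i)$ and sets $E_i$ with $\sum_iP_i(E_i^c)\le\beta/2$. The truncated means and variances are then summed over the steps. As in [FS26], the theorem bounds the privacy profile on both sides.

**Corollary 3.6** (Privacy profiles)**.** *In the setting of Theorem 3.5, let $\mu=t\mu'_{P,Q}$, $V=tV'_{P,Q}$ and $\alpha=57\Delta\ln(2/\beta)$. Then for all $\varepsilon\in\mathbb R$,*

$$
g_V\left(\varepsilon-\mu+\tfrac V2+\alpha\right)-\beta\le H_{e^\varepsilon}(L_{P^t,Q^t})\le g_V\left(\varepsilon-\mu+\tfrac V2-\alpha\right)+\beta.
$$

Sakhanenko's theorem enters [FS26] only through their Lemma 3.2, which is implied by Corollary 3.4. Their results on subsampling, random allocation, connect-the-dots discretization and subexponential losses therefore no longer depend on it either.

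## A Comparison with existing approaches

The truncation step is common to [FS26] and this paper, so the relevant comparison is between proofs of the coupling. Several of the results below are more general than ours. We compare only what they require in order to handle bounded independent summands.

**Exponential tilting.** The classical route first proves a Cramér-type estimate for the ratio of the two tails and then converts it into a shift. In the recent proof of Zaitsev [Zai25], this takes quoted estimates for tilted distributions, a Berry–Esseen bound obtained from the Fourier smoothing inequality, Mills ratio estimates and a Bernstein inequality. The central, intermediate and extreme quantiles are treated separately, as is the case of small variance. Of these ingredients we keep only the Mills ratio.

**Stein's equation without translation.** Chen, Fang and Shao estimate $\mathbb E[h(W+2b)-h(W)]$ through a bound on the moment generating function and a weighted tail integral [CFS13, Lemmas 5.1 and 5.2]. Their Corollary 3.1 reaches $x$ of order $(V/\Delta^2)^{1/6}$. Theorem 3.5 requires $x$ up to order $(V/\Delta^2)^{1/2}$, and only beyond that point do crude tail bounds suffice.

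**Stein kernels.** Chatterjee [Cha12] proves a general coupling theorem for random variables that have a Stein kernel. Discrete sums must be smoothed before it applies, and the resulting kernel must be shown to concentrate. For bounded summands, [BG16, Theorem 2.1] does this assuming identical distributions and a vanishing third moment, with a constant that depends on the distribution.

**Transport estimates.** Bonis [Bon20] and Fang and Koike [FK23] bound $p$-Wasserstein distances by controlling the score along an Ornstein–Uhlenbeck interpolation, using exchangeable pairs and Hermite expansions. Together with moment inequalities for sums, these bounds offer another route to the theorem. Laha and Austern [LA26] develop score bounds for a new transport divergence and obtain explicit couplings that also cover nonlinear statistics. For sums, the error in their Theorem 2.1 has scale $\Delta\sqrt{t\Delta^2/V}$, which is of order $\Delta$ only when $V$ is of order $t\Delta^2$.

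## B Proofs for Section 3

**Proof of Lemma 3.1 (The Stein solution).** Consider the Mills ratio

$$
M(w)=\frac{\Phi(w)}{\varphi(w)}=\int_0^\infty e^{ws-s^2/2}\,ds.
$$

Differentiating under the integral shows that $M$, $M'$ and $M''$ are positive, and the Cauchy–Schwarz inequality gives $(M')^2\le MM''$. Differentiating the quotient gives

$$
M'=1+wM\qquad\text{and}\qquad M''=M+wM'=(1+w^2)M+w.
$$

For $w\le0$ we get $M''\le M$. On $[0,\infty)$ we have $M'\ge1$, hence $M(w)\ge w$, and hence $M''\le(w^2+2)M$. It follows that

$$
0<M''(w)\le K^2M(w)\quad\text{and}\quad0<M'(w)\le KM(w)\qquad\text{for all }w\le|x|. \tag{3}
$$

Define

$$
f(w)=\begin{cases}\Phi(-x)\,M(w),&w\le x,\\ \Phi(x)\,M(-w),&w\ge x.\end{cases}
$$

The two formulas agree at $w=x$. The identity $M'=1+wM$ gives $f'=h+1-\Phi(x)$ for $w<x$ and $f'=h-\Phi(x)$ for $w>x$. This is item 1, and it shows that $h'=f''$ away from $x$.

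In both formulas the argument of $M$ is at most $|x|$. Thus (3) gives $|f'|\le Kf$ and $0<h'\le K^2f$ away from $x$. Since $f$ and $h$ are continuous, item 2 follows, and $f(w+s)\le e^{Ks}f(w)$ for all $s\ge0$. Finally,

$$
h(w+d)-h(w)\le K^2\int_0^df(w+s)\,ds\le K^2f(w)\int_0^de^{Ks}\,ds=K(e^{Kd}-1)f(w).\qquad\square
$$

**Proof of Lemma 3.2 (Quantiles of normalized sums).** Take $f$ and $h$ from Lemma 3.1. Let $a=K(e^{2Kb}-1)$, $U=W-a$ and $U_i=U-Y_i$. These random variables are bounded, so all expectations below are finite. For $r\ge0$ put

$$
D_r(w)=h(w+r)+\mathbf 1\{w\le x+r\}-\Phi(x).
$$

By item 1, $f'=D_0$ away from $x$. By item 2, $D_r(w+u)\le D_{r+b}(w)$ whenever $|u|\le b$. Therefore

$$
Y_i\big(f(U)-f(U_i)\big)=Y_i^2\int_0^1D_0(U_i+sY_i)\,ds\le Y_i^2D_b(U_i).
$$

Since $Y_i$ has mean zero and is independent of $U_i$, taking expectations gives

$$
\mathbb E[Y_if(U)]\le\mathbb E[Y_i^2]\,\mathbb E[D_b(U_i)]\le\mathbb E[Y_i^2]\,\mathbb E[D_{2b}(U)].
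$$

We sum over $i$ and use $\sum_i\mathbb E[Y_i^2]=1$ to get

$$
\mathbb E[Wf(U)]\le\mathbb E[h(U+2b)]+\mathbb P(U\le x+2b)-\Phi(x). \tag{4}
$$

By item 3, we have the pointwise inequality

$$
h(U+2b)\le(U+a)f(U)=Wf(U).
$$

Substituting it into (4) and cancelling $\mathbb E[Wf(U)]$ leaves $\mathbb P(U\le x+2b)\ge\Phi(x)$, as claimed. $\square$

**Proof of Theorem 3.3 (Quantiles of bounded sums).** By scaling, assume that $\Delta=1$. Fix $x$ and an integer $m$ with $x^2+2\le m\le x^2+3$. Let $R$ be a sum of $m$ independent uniform signs, independent of the $X_i$, and let $\tau=\sqrt{V+m}$.

Apply Lemma 3.2 to $W=(S+R)/\tau$ with $b=1/\tau$ and $K=\sqrt m$. As $Kb\le1$, convexity gives $e^{2Kb}-1\le(e^2-1)Kb$. Hence, with probability at least $\Phi(x)$,

$$
S+R\le\tau x+2+(e^2-1)m.
$$

We always have $-R\le m$. Also,

$$
(\tau-\sqrt V)\,x\le\sqrt m\,|x|\le\frac{m+x^2}2\le m-1.
$$

Thus on the same event $S\le\sqrt V\,x+(e^2+1)m+1$. Since $e^2<7.5$ and $m\ge2$, we have $(e^2+1)m+1\le9m\le9(x^2+3)$. $\square$

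**Proof of Corollary 3.4 (Gaussian coupling).** Let $c(x)=9\Delta(x^2+3)$ and $q(x)=\min\{s:\mathbb P(S\le s)\ge\Phi(x)\}$. Since $\Phi(Z)$ is uniform on $(0,1)$, the random variable $q(Z)$ has the distribution of $S$. Theorem 3.3 says that $q(x)\le\sqrt V\,x+c(x)$.

For $y<x$, Theorem 3.3 applied to $-S$ at the point $-y$ gives

$$
\mathbb P\big(S<\sqrt V\,y-c(y)\big)\le\Phi(y)<\Phi(x)\le\mathbb P\big(S\le q(x)\big).
$$

Hence $q(x)\ge\sqrt V\,y-c(y)$. Letting $y\uparrow x$, we conclude that $|q(x)-\sqrt V\,x|\le c(x)$ for all $x$. So $(q(Z),Z)$ is the required coupling.

For the last claim, let $u=\ln(2/\beta)\ge\ln2$. Except with probability $e^{-u}=\beta/2$ we have $Z^2\le2u$, and then

$$
c(Z)\le9\Delta(2u+3)\le9\left(2+\frac3{\ln2}\right)\Delta u\le57\Delta u.\qquad\square
$$

**Proof of Theorem 3.5 (Gaussian concentration for compositions).** Let $\mu=t\mu'_{P,Q}$, $V=tV'_{P,Q}$ and $\alpha=57\Delta\ln(2/\beta)$. For independent $\omega_1,\dots,\omega_t\sim P$, put

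$$
L=\sum_{i=1}^t\ell(\omega_i)\qquad\text{and}\qquad L'=\sum_{i=1}^t\ell(\omega_i)\mathbf 1\{\omega_i\in E\}.
$$

Then $L$ is distributed as $L_{P^t,Q^t}$, and $\mathbb P(L\ne L')\le tP(E^c)\le\beta/2$. The sum $L'-\mu$ satisfies the hypotheses of Corollary 3.4 and has variance $V$. Hence a copy of $L'$ lies within $\alpha$ of some $G\sim\mathcal N(\mu,V)$ except with probability $\beta/2$. For every $y\in[-\infty,\infty]$ we obtain

$$
\begin{aligned}
\mathbb P(L>y)&\le\mathbb P(L'>y)+\beta/2\le\mathbb P(G>y-\alpha)+\beta,\\
\mathbb P(G>y)&\le\mathbb P(L'>y-\alpha)+\beta/2\le\mathbb P(L>y-\alpha)+\beta.\qquad\square
\end{aligned}
$$

**Proof of Corollary 3.6 (Privacy profiles).** Substituting the last two inequalities into (2) gives

$$
H_{e^{\varepsilon+\alpha}}(G)-\beta\le H_{e^\varepsilon}(L)\le H_{e^{\varepsilon-\alpha}}(G)+\beta.
$$

The claim follows because $H_{e^\varepsilon}(G)=g_V(\varepsilon-\mu+V/2)$ for every $\varepsilon$. $\square$

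## References

- **[BG16]** C. Bhattacharjee and L. Goldstein. "On strong embeddings by Stein's method". *Electronic Journal of Probability* 21 (2016). arXiv:1505.03199.
- **[Bon20]** T. Bonis. "Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem". *Probability Theory and Related Fields* 178 (2020). arXiv:1905.13615.
- **[CFS13]** L. H. Y. Chen, X. Fang and Q.-M. Shao. "From Stein identities to moderate deviations". *Annals of Probability* 41 (2013), 262–293. arXiv:0911.5373.
- **[CGS11]** L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
- **[Cha12]** S. Chatterjee. "A new approach to strong embeddings". *Probability Theory and Related Fields* 152 (2012).
- **[CP04]** A. Carter and D. Pollard. "Tusnády's inequality revisited". *Annals of Statistics* 32 (2004), 2731–2741.
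- **[DRS22]** J. Dong, A. Roth and W. J. Su. "Gaussian differential privacy". *Journal of the Royal Statistical Society, Series B* 84 (2022).
- **[DRV10]** C. Dwork, G. N. Rothblum and S. Vadhan. "Boosting and differential privacy". *FOCS*, 2010.
- **[FK23]** X. Fang and Y. Koike. "From $p$-Wasserstein bounds to moderate deviations". *Electronic Journal of Probability* 28 (2023). arXiv:2205.13307.
- **[FS26]** V. Feldman and M. Shenfeld. "Gaussian Approximation for Composition and Subsampling of Differentially Private Algorithms". arXiv preprint, October 2026.
- **[GR97]** L. Goldstein and G. Reinert. "Stein's method and the zero bias transformation with application to simple random sampling". *Annals of Applied Probability* 7 (1997).
- **[KMT75]** J. Komlós, P. Major and G. Tusnády. "An approximation of partial sums of independent RV's, and the sample DF. I". *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32 (1975).
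- **[LA26]** S. Laha and M. Austern. "A Novel Transport Divergence with Applications to Strong Coupling Inequalities and Efficient Concentration Inequalities". 2026. arXiv:2612.04286.
- **[MZ12]** D. M. Mason and H. H. Zhou. "Quantile coupling inequalities and their applications". *Probability Surveys* 9 (2012), 439–479.
- **[Sak96]** A. I. Sakhanenko. "Estimates for the accuracy of coupling in the central limit theorem". *Siberian Mathematical Journal* 37 (1996).
- **[SMM19]** D. M. Sommer, S. Meiser and E. Mohammadi. "Privacy loss classes: The central limit theorem in differential privacy". *Proceedings on Privacy Enhancing Technologies*, 2019.
- **[Ste72]** C. Stein. "A bound for the error in the normal approximation to the distribution of a sum of dependent random variables". *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.
- **[Zai25]** A. Yu. Zaitsev. "Estimates of transport distance in the central limit theorem". 2025. arXiv:2511.02033.
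- **[ZDW22]** Y. Zhu, J. Dong and Y.-X. Wang. "Optimal accounting of differential privacy via characteristic function". *AISTATS*, 2022.
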